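# Residual Feature Integration with a Perfect Representation Can Be Worse Than Both of Its Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual feature integration (REFINE) fits a linear probe on a frozen representation jointly with a ReLU network. Xu, Nakada, Zhang and Li designed it to do no worse than either part trained alone. They prove this for worst-case rates and, at a fixed target, up to an additive $o(1)$. We determine how small this remainder can be for their estimator, the exact empirical risk minimizer: it can be as large as the network's entire estimation error.

For one fixed linear target on $[0,1]^d$, and one feature equal to that target, training from scratch has excess risk $O(\log n/n)$ and linear probing has $O(1/n)$. REFINE with the same width-$W$ two-layer network has excess risk of exact order $W\log n/n$. The ratio reaches $n^{d/(2d+3)-\varepsilon}$, and the limiting remainder $n^{-1/2}$ is optimal in this scaling. A polynomial separation also holds for deep networks in the tuning family of Xu et al. With a slightly perturbed feature, the separation survives tuning the capacity along a nested family. Conversely, for every target bounded by $1/2$, REFINE loses more than a constant factor to scratch training only in one narrow window of widths.

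## 1 Introduction

Transfer is called negative when a pretrained representation makes a learner worse than it would have been on the target data alone. Xu et al. [1] propose to prevent this by adding a trainable network $h$ to the frozen features $f_{\rm rep}$ and fitting both parts together. The resulting class contains the scratch model and the linear probe. Their stated goal is that its excess risk be bounded by the smaller of the two baseline risks.

They give two partial guarantees. Their Corollary 4.4 compares rates after taking a supremum over targets on each side. Their Proposition A.1 keeps the target fixed and allows any moderate capacity, but has an additive $o(1)$ that may exceed both baseline risks. It is natural to ask for a guarantee that keeps both the target and the rate.

We show that this is impossible. A network that needs all of its capacity to represent the target has almost none left for the noise. A good representation takes over the signal, and empirical risk minimization then spends the released capacity on the noise.

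There are three results. First, we construct targets at which both baselines are nearly parametric, while REFINE with a *perfect* representation pays its full estimation error. Second, with a nearly perfect representation, the gap persists even if REFINE's capacity is chosen from a nested family using the test error. Third, we prove that failures of this kind are confined to one window of widths. Outside it, REFINE is within a constant factor of scratch training, with no remainder and no logarithm.

## 2 Related Work

**Safe transfer.** Li and Zhang [2] and Zhou [3] obtain minimax rates for regression assisted by a black-box predictor. Zhou also observes experimentally that fitting a residual can degrade a perfect black box. Minimax rates do not compare joint training with scratch training at the same target. Other work explains negative transfer through the dynamics of fine-tuning [4, 5]. Our results hold for every global minimizer, so better optimization cannot remove them. The obstruction is specific to joint minimization, since the two baselines can be aggregated on held-out data [6].

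**Least squares at a fixed target.** The closest precedent for our mechanism is due to Chatterjee [7]. He shows that the constrained lasso is polynomially more accurate when its radius equals the norm of the truth than when the radius is larger. Kur and Rakhlin [8] prove lower bounds at every target for convex classes. The classes in [1] are not convex, so both sides of our separation need different arguments. Our upper bounds reduce the network to the monotone cone studied in [9, 10].

**Complexity of ReLU networks.** Sharp covering numbers and worst-case rates appear in [11, 12]. Our shallow packing adapts the nearly orthogonal ridge functions of Siegel and Xu [13]. Our deep packing uses the known fact that width $m$ suffices for $m^2$ free linear pieces; see [11].

## 3 Problem Formulation

We observe $n$ independent pairs $Y_i=f^*(X_i)+\epsilon_i$, where $|f^*|\le1$ and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$. The design has a density on $[0,1]^d$ bounded above and away from zero. Write $\|\cdot\|$ for its $L_2$ norm and $\mathcal E(\hat f)=\mathbb E\|\hat f-f^*\|^2$ for the excess risk.

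As in [1], $\mathcal H(W,L,B)$ consists of the ReLU networks with width at most $W$, at most $L$ affine layers, and all parameters in $[-B,B]$. Let $\bar h$ denote $h$ clipped to $[-1,1]$. The representation $f_{\rm rep}$ takes values in the unit ball of $\mathbb R^p$. We compare three least squares estimators:

- **scratch training**, $\hat g_{\rm sc}$, over $\{\bar h:h\in\mathcal H(W,L,B)\}$;
- **the linear probe**, $\hat g_{\rm lp}$, over $\{v^\top f_{\rm rep}:|v|_2\le1\}$;
- **REFINE**, $\hat g$, over $\mathcal G=\{v^\top f_{\rm rep}+u\bar h:|v|_2\le1,\ |u|\le1,\ h\in\mathcal H(W,L,B)\}$.

Minimizers exist by compactness, and ties may be broken in any measurable way. We ask for the smallest $R_n$ such that, for all targets and representations,
$$
\mathcal E(\hat g)\le C\min\{\mathcal E(\hat g_{\rm sc}),\mathcal E(\hat g_{\rm lp})\}+R_n. \tag{1}
$$

## 4 Theoretical Analysis

A depth-$L$ network has partial derivatives at most
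$$\Lambda=B^LW^{L-1}.$$
To come close to this slope, its neurons must all act in the same direction. We choose a target that has exactly this slope.

**Formal setup.** Fix $d$, $L$ and a small $a>0$. Call $(W,B)$ *admissible* if $W\ge n^a$, $B\le n^{1/a}$, and one of the following holds.

- *Shallow regime:* $L=2$, $W\le n^{d/(2d+3)-a}$ and $WB^2\ge a$. Put $D=W$.
- *Deep regime:* $L\ge7$, $W\le n^{1/2-a}$ and $B\ge1$. Put $D=W^2$.

Thus $D$ is the order of the number of parameters. All admissible pairs satisfy the capacity condition of [1, Proposition A.1]. Set
$$\delta=\frac{D\log n}{n},\qquad z=x_1+\dots+x_d.$$
Constants may depend on $d,L,a,\sigma$, the density bounds, and $\eta$ where it appears. All statements are for sufficiently large $n$.

**Theorem 4.1 (A perfect representation).** *Let the design be uniform and $(W,B)$ admissible. Assume one of the following:*

*(S) $L=2$, $d\ge1$ and $WB^2=1/(2d+2)$;*

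*(D) $L\ge7$, $d=1$ and $\Lambda W^6\log^2n\le n$.*

*Take $p=1$ and $f_{\rm rep}=f^*=\min\{\Lambda z,1/2\}$. Then*
$$
\mathcal E(\hat g_{\rm lp})\lesssim\frac1n,\qquad
\mathcal E(\hat g_{\rm sc})\lesssim\frac{\log n}{n},\qquad
\mathcal E(\hat g)\asymp\frac{D\log n}{n}.
$$

In case (S) the target is $z/(2d+2)$. It does not depend on $n$ and lies in every unit Hölder ball.

Case (D) includes the tuning of [1, Theorem 4.1]. For $d=1$ and a zero residual, that tuning is $W\asymp(n\rho^2)^{1/(2\beta+1)}$ and $B=(n\rho^2)^{c_3}$, at a constant depth that is at least $11$ when $\beta>1/4$. Condition (D) holds for $\rho=n^{-1/2+\varepsilon}$ with any sufficiently small fixed $\varepsilon>0$.

**Proof sketch of Theorem 4.1.** The scratch fit must nearly attain the slope $\Lambda$. This forces its error to be essentially a function of $z$ with at most two monotone pieces. Such functions have only $O(\log n)$ degrees of freedom. REFINE can instead set $v=1$ and use the whole network to reduce the residual sum of squares by order $D\log n$. We show that no member of the class achieves this reduction with population error $o(\delta)$. The full proof is in Appendix A.2.

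**Corollary 4.2 (The best remainder).**

1. *For admissible $(W,B)$ and $p\le D$, inequality (1) holds with $R_n=O(\delta)$. Under (S) or (D), it fails for every $R_n=o(\delta)$ and every constant $C$, even with the minimum replaced by a maximum.*
2. *For $L=2$ and $WB^2\le1$, inequality (1) holds with $C=1$ and $R_n=O(n^{-1/2})$, for all $W$ and $p$. For each $\varepsilon>0$, it fails with $R_n=O(n^{-1/2-\varepsilon})$ in some fixed dimension at a fixed linear target.*

In Theorem 4.1, REFINE could escape by shrinking its network. A small perturbation of the feature removes this option.

**Theorem 4.3 (Tuning does not close the gap).** *Keep the design, target and pair $(W,B)$ of Theorem 4.1. There is a continuous scalar feature with $\|f_{\rm rep}-f^*\|_\infty\le\sqrt\delta$ and the following property. Let $\mathcal T$ be any list of at most $n$ pairs $(W',B')$, each of which either satisfies $W'\le W$ and $B'\le B$, or is admissible with $W'\ge W$. In case (D), assume also $B'\ge1$. Then, with probability $1-O(1/n)$,*
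$$
\min_{(W',B')\in\mathcal T}\|\hat g_{W',B'}-f^*\|^2\ge c\,\delta .
$$

The scratch risk at $(W,B)$ is still $O(\log n/n)$. So along a nested family through $(W,B)$, the best REFINE fit is worse than the best scratch fit by a factor of order at least $D$.

Our targets use up the network exactly. The next result shows that any counterexample must be close to such a critical width.

**Theorem 4.4 (Only one window of widths is unsafe).** *Fix $\eta\in(0,1]$, and let $B$ be a nondecreasing function of $W$. For every target with $\|f^*\|_\infty\le1/2$ there is $W_0$, depending on $n$ but not on the representation, such that*
$$\mathcal E(\hat g)\le C_\eta\,\mathcal E(\hat g_{\rm sc})$$
*for every admissible pair with $W\notin[W_0,(1+\eta)W_0)$ and every representation with $p\le D$.*

Neither the target nor the representation needs to be smooth here.

**Scope.** The examples are consistent with Corollary 4.4 and Proposition A.1 of [1], and show that these cannot be merged into a rate guarantee at each target. The deep example uses a target that varies with $n$, and it requires $\Lambda\ll n$. We do not know whether a polynomial gap can occur when $\Lambda\gg n$.

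Xu et al. define $W$ as the width, whereas the entropy lemma they use counts nonzero parameters. We follow their definition. Appendix A.6 proves the deep separation under the other convention.

# Appendices

Appendix A proves the main results, using lemmas proved in Appendix B.

## A Proofs of Main Results

**Additional notation.** The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. Define
$$G(\phi)=\sum_{i=1}^n\{2\epsilon_i\phi(X_i)-\phi(X_i)^2\}.$$
Least squares maximizes $G(g-f^*)$ over its class, and $|g-f^*|\le3$ for all $g\in\mathcal G$.

For admissible pairs, the map from parameters to functions is Lipschitz in supremum norm, with constant polynomial in $n$. Rounding the parameters therefore shows that, for $p\le D$, the scratch and REFINE classes contain $1/n$-nets of log-cardinality at most
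$$H=CD\log n. \tag{A.1}$$
By [14, Lemma 4], least squares over a uniformly bounded class $\mathcal F$ with such a net has excess risk at most
$$C\Bigl(\inf_{g\in\mathcal F}\|g-f^*\|^2+\delta\Bigr). \tag{A.2}$$

### A.1 Spare Width Is Spent on Noise

**Proposition A.1.** *Fix $\eta\in(0,1]$. There are $c_0,c\in(0,1]$ with the following property. Let $(W,B)$ be admissible and $p\le D$. Suppose $f^*=v^\top f_{\rm rep}+r$, with $|v|_2\le1$ and $\|r\|_\infty\le1/2$. Suppose also that $\|\bar h_0-r\|^2\le c_0\delta$ for some $h_0\in\mathcal H(W_0,L,B)$ with $(1+\eta)W_0\le W$. Then w.h.p. $\|\hat g-f^*\|^2\ge c\delta$. If $v=0$, the same holds for $\hat g_{\rm sc}$.*

*Proof.* Take the family $\{\psi_\theta\}_{\theta\in\Theta}$ and the constant $\mu$ of Lemma B.4, with $\eta/2$ in place of $\eta$. Put $M=\log|\Theta|\asymp H$ and $t=\tau\sqrt{M/n}$. Choose the constant $\tau$ so small that $t\le\sqrt\delta$ and Lemma B.2 applies with separation $\mu/2$. Choose $c_0$ so that $c_0\delta\le t^2$.

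We first give $h_0$ and $t\psi_\theta$ equal depth. In the deep regime, prepend identity layers, which is possible because $x\ge0$ and $B\ge1$. In the shallow regime, if $h_0$ is affine, write $w^\top x=(w^\top x)_+-(-w^\top x)_+$ and split each term into $\lceil1/B\rceil=O(\sqrt W)$ neurons. The two widths remain at most $W/(1+\eta)$ and $\eta W/2$. Placing the networks side by side gives $h_0+t\psi_\theta\in\mathcal H(W,L,B)$.

Set $\phi_0=\bar h_0-r$ and $\Delta_\theta=\overline{h_0+t\psi_\theta}-\bar h_0$. Then $|\Delta_\theta|\le|t\psi_\theta|\le s$, where $s=o(1)$. Outside $E=\{|h_0|>3/4\}$ we have $\Delta_\theta=t\psi_\theta$. Markov's inequality gives $\mathbb P(E)\le16t^2$. Hence, for $\theta\ne\theta'$,
$$\|\Delta_\theta-\Delta_{\theta'}\|^2\ge\mu^2t^2-64s^2t^2\ge\mu^2t^2/4.$$

Each $f^*+\phi_0+\Delta_\theta$ belongs to $\mathcal G$, and to the scratch class when $v=0$. By Lemma B.2, the error $\hat\phi$ of the minimizer satisfies $G(\hat\phi)\ge c_1H$ w.h.p. Lemma B.1(b), with $\lambda=4/c_1$, now gives
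$$c_1H/2\le C(n\|\hat\phi\|^2+1).$$
Since $H\to\infty$, the claim follows. ∎

### A.2 Proof of Theorem 4.1

**Part 1: REFINE and the probe.** Apply Proposition A.1 with $v=1$ and $r=h_0=0$ for the lower bound. The matching upper bound is (A.2).

The probe's coefficient satisfies
$$|\hat v-1|\le\min\{2,\ |\langle\epsilon,f^*\rangle_n|/\|f^*\|_n^2\}.$$
Since $\|f^*\|_n\ge c$ w.h.p., its risk is $O(1/n)$.

**Part 2: Scratch training in case (S).** Affine networks can be rewritten with two layers as above. By homogeneity, every network in the class therefore has the form
$$h=b+\frac\Lambda W\sum_{j=1}^Ws_j(w_j^\top x+b_j)_+,\qquad s_j=\pm1,\quad |w_{ji}|,|b_j|\le1,\quad |b|\le B.$$
Here $|h|\le1/2+B\le1$, so clipping has no effect. The class contains $f^*=\Lambda z$.

Put $\phi=h-f^*$ and
$$e=\frac\Lambda W\sum_{j,i}(1-s_jw_{ji})=\frac\Lambda W\sum_j|w_j-s_j\mathbf 1|_1\le1.$$
Let $\mathcal V$ be the set of linear combinations of two ReLU neurons that are bounded by $1$ on the cube. Replacing $w_j$ by $s_j\mathbf 1$ changes the $j$th neuron by at most $|w_j-s_j\mathbf 1|_1$. Consequently
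$$\phi=F(z)+\zeta,\qquad F(z)=b+\frac\Lambda W\sum_js_j(s_jz+b_j)_+-\Lambda z,\qquad \zeta\in e\operatorname{conv}\mathcal V .$$
The function $F$ is nonincreasing and bounded by $3$.

Almost everywhere,
$$-\partial_i\phi=\frac\Lambda W\sum_j\bigl(1-s_jw_{ji}\mathbb 1\{w_j^\top x+b_j>0\}\bigr)\ge\frac{\Lambda}{2W}\sum_j(1-s_jw_{ji}).$$
Let $\ell=d/2-z$. Integration by parts gives
$$\langle\phi,\ell\rangle=\sum_i\int(-\partial_i\phi)\,\frac{x_i(1-x_i)}2\,dx\ge\frac e{24}. \tag{A.3}$$

The class $\mathcal V$ is VC-subgraph, with index depending only on $d$. By the maximal inequality [15, Theorem 2.14.1], the variables
$$Z_1=\sup_{\chi\in\mathcal V}|\langle\epsilon,\chi\rangle_n|,\qquad Z_2=\sup_{\chi\in\mathcal V}|\langle\chi,\ell\rangle_n-\langle\chi,\ell\rangle|$$
have second moments $O(1/n)$. Since $\phi\in C\operatorname{conv}\mathcal V$, (A.3) implies $e\le C(\|\phi\|_n+Z_2)$.

Now let $h$ be the minimizer, and take $Z_0$ from Lemma B.5 with $z_0=d$. Since $G(\phi)\ge0$ and $\|F\|_n\le\|\phi\|_n+e$,
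$$\|\phi\|_n^2\le2\langle\epsilon,\phi\rangle_n\le2Z_0(\|\phi\|_n+e)+2Z_1e.$$
Thus $\|\phi\|_n+e\le C(Z_0+Z_1+Z_2)$. Using $\|\phi\|\le\|F\|+e$ and Lemma B.5, we obtain $\mathbb E\|\phi\|^2\lesssim\log n/n$.

**Part 3: Scratch training in case (D).** Put $z_0=1/(2\Lambda)$, so that $f^*=1/2-\Lambda(z_0-x)_+$. This function is in the class. Use $W$ copies of $(B(z_0-x))_+$, intermediate weights $B$, output weights $-B$, and output bias $1/2$.

Let $\bar h$ be the minimizer and $\phi=\bar h-f^*$. Since $G(\phi)\ge0$, Lemma B.1(a) gives $\|\phi\|^2\le C\delta$ w.h.p. We work on this event.

If a Lipschitz function has derivative at most $-\gamma<0$ on an interval $I$, then
$$\int_I\phi^2\ge\frac1{2|I|}\iint_{I\times I}\{\phi(x)-\phi(y)\}^2\ge\frac{\gamma^2|I|^3}{12}. \tag{A.4}$$
Suppose that $h'\le(1-W^{-2})\Lambda$ almost everywhere. Applying (A.4) on $[0,z_0]$ gives
$$\|\phi\|^2\ge\frac1{96\Lambda W^4}\ge\frac{\delta\log n}{96},$$
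a contradiction. By Lemma B.6, $h$ is therefore nondecreasing, with $h'\le\Lambda$.

It follows that $\phi$ is nonincreasing on $[0,z_0]$ and nondecreasing on $[z_0,1]$. The inequality $G(\phi)\ge0$ gives $\|\phi\|_n\le2Z_0$. Lemma B.5 yields $\mathbb E\|\phi\|^2\lesssim\log n/n$. ∎

### A.3 Proof of Corollary 4.2

Both baselines take values in $\mathcal G$, so both risks are at least $\inf_{\mathcal G}\|g-f^*\|^2$. Part 1 now follows from (A.2) and Theorem 4.1.

For part 2, the linear class has Rademacher and Gaussian complexities $O(n^{-1/2})$ for every $p$. The networks lie in a fixed multiple of $\operatorname{conv}\mathcal V$, so the same bound holds for them. By contraction it holds after clipping, and hence for $\mathcal G$. Symmetrization and contraction then give
$$\mathbb E\sup_{g\in\mathcal G}\bigl|n^{-1}G(g-f^*)+\|g-f^*\|^2\bigr|\lesssim n^{-1/2},$$
which proves the upper bound. For the lower bound, use (S) with $W=\lfloor n^{d/(2d+3)-a}\rfloor$, taking $d$ large and $a$ small. ∎

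### A.4 Proof of Theorem 4.3

Call $(W',B')$ *small* if $W'\le W$, $B'\le B$ and $(B')^L(W')^{L-1}\le\Lambda/2$. Every other pair in $\mathcal T$ has $W'\ge W/2$ and is admissible with $a/2$ in place of $a$. Take $c_0$ from Proposition A.1 for this value and $\eta=1$, and set $t^2=c_0\delta/4$.

**Part 1: The feature.** Consider
$$\mathcal Q=\Bigl\{\frac{u\bar h-(1-v)f^*}{vt}:\ \tfrac14\le|v|\le1,\ |u|\le1,\ h\in\mathcal H(W,L,B)\Bigr\}.$$
Since $t\ge n^{-1/2}$, (A.1) gives a $1/100$-net of $\mathcal Q$ with log-cardinality $O(D\log n)$. Lemma B.3, with $m=D$, gives at least $D^{D^2/4}$ functions at mutual distance above $1/8$. Each net point is within $1/16$ of at most one of them. Hence one of these functions, $\psi$, has distance at least $1/20$ from $\mathcal Q$. Set $f_{\rm rep}=f^*-t\psi$.

**Part 2: Small pairs.** Here every network satisfies $|\partial_1h|\le\Lambda/2$. Every candidate $g$ has error
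$$g-f^*=\{u\bar h-(1-v)f^*\}-vt\psi.$$
If $|v|\ge1/4$, its norm is at least $t/80$ by the choice of $\psi$.

If $|v|<1/4$, the term in braces has $x_1$-derivative at most $-\Lambda/4$ wherever $\Lambda z<1/2$. By (A.4), its squared norm is at least $\Lambda^2/192$ in case (S), and at least $1/(1536\Lambda)$ in case (D). Both are of larger order than $\delta$, while $\|vt\psi\|^2\le\delta$. Thus every candidate has squared error at least $c\delta$.

**Part 3: The other pairs.** Apply Proposition A.1 with $v=1$, $r=t\psi$ and $h_0=0$. Its hypothesis holds because the value of $\delta$ at $W'$ is at least a quarter of its value at $W$. A union bound over $\mathcal T$ finishes the proof. ∎

### A.5 Proof of Theorem 4.4

Let $\mathcal A(W)=\min_{h\in\mathcal H(W,L,B(W))}\|\bar h-f^*\|^2$. Then $\mathcal E(\hat g_{\rm sc})\ge\mathcal A(W)$, and (A.2) gives $\mathcal E(\hat g)\lesssim\mathcal A(W)+\delta(W)$. It suffices to show that $\mathcal E(\hat g_{\rm sc})\gtrsim\delta(W)$ outside the window.

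Let $W_0$ be the least admissible width with $\mathcal A(W_0)\le c_0\delta(W_0)$, or $\infty$ if there is none. For $W<W_0$, the required bound is immediate. For $W\ge(1+\eta)W_0$, apply Proposition A.1 with $v=0$, $r=f^*$, and $h_0$ the best approximation at width $W_0$. This is allowed because $B$ and $\delta$ are nondecreasing in $W$. ∎

### A.6 Counting Nonzero Parameters

**Proposition A.2.** *Let $d=1$, $L\ge7$ and $B\ge1$, with uniform design. Replace the width constraint by a bound $S\ge n^a$ on the number of nonzero parameters. If $(SB)^{3L}S\log^2n\le n$, then the conclusion of Theorem 4.1 holds with $D=S$ for some $f_{\rm rep}=f^*$.*

*Proof.* Redefine $\Lambda\le(SB)^L$ as the largest value of $PB^{L'}$ over the class, where $L'$ is the depth and $P$ is the number of input–output paths with nonzero weights. Take $f^*=\min\{\Lambda x,1\}$. It is obtained from a maximizing network by setting its nonzero weights to $B$, setting its biases to zero, and clipping.

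The bound (A.1) holds with $D=S$, since there are only $e^{O(S\log S)}$ sparsity patterns after unused neurons are deleted. For REFINE, use Lemma B.3 with $m=\lfloor\sqrt{S/300}\rfloor$. Apply Lemmas B.2 and B.1(b) to $\phi_0=0$ and $\Delta_\theta=t\psi_\theta$, as in Proposition A.1. The upper bound and the probe are handled as in Part 1 of Appendix A.2.

For scratch training, $h'$ is the sum of the weight products of the active paths, so $h'\le\Lambda$. If some path has a negative product, then $h'\le\Lambda-1$ almost everywhere. In that case (A.4) gives $\|\bar h-f^*\|^2\ge\Lambda^{-3}/12$, which Lemma B.1(a) excludes w.h.p. Otherwise $h$ is nondecreasing, and the end of Part 3 applies with $z_0=1/\Lambda$. ∎

## B Auxiliary Lemmas

The first lemma limits the improvement in fit that a function of small population norm can achieve.

**Lemma B.1.** *Let $\Phi$ be a class of functions bounded by $3$ that contains a supremum-norm $1/n$-net of size at most $e^H$, where $H\ge2\log n$. Fix $\lambda>0$. Then w.h.p., for all $\phi\in\Phi$,*

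*(a) $G(\phi)\le CH-cn\|\phi\|^2$;*

*(b) $G(\phi)\le2H/\lambda+C_\lambda(n\|\phi\|^2+1)$.*

*Proof.* Integrating out the noise gives
$$\mathbb Ee^{\lambda G(\phi)}=\bigl[\mathbb E\exp\{(2\lambda^2\sigma^2-\lambda)\phi(X)^2\}\bigr]^n.$$
Since $\phi^2\le9$, this is at most $\exp(\lambda C_\lambda n\|\phi\|^2)$. For $\lambda=1/(4\sigma^2)$ it is at most $\exp(-cn\|\phi\|^2)$. Markov's inequality and a union bound prove both claims on the net, with failure probability at most $2e^{-H}$.

Moving to the nearest net point changes $n\|\phi\|^2$ by at most $6$. It changes $G$ by at most $6+2n^{-1}\sum_i|\epsilon_i|$, which is $O(1)$ w.h.p. ∎

The next lemma obtains a large improvement in fit from a packing.

**Lemma B.2.** *Fix $\mu>0$ and a sufficiently small $\tau>0$, depending on $\mu$ and $\sigma$. Let $M=\log|\Theta|$ satisfy $M/\log n\to\infty$, and put $t=\tau\sqrt{M/n}$. Suppose that $|\phi_0|\le3$, $\|\phi_0\|\le t$, and*
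$$\|\Delta_\theta\|\le t,\qquad\|\Delta_\theta-\Delta_{\theta'}\|\ge\mu t\quad(\theta\ne\theta'),\qquad s:=\max_\theta\|\Delta_\theta\|_\infty=o(1).$$
*Then w.h.p. $\max_\theta G(\phi_0+\Delta_\theta)\ge cM$.*

*Proof.* By the multiplicative Chernoff bounds, each of the inequalities
$$\|\Delta_\theta\|_n^2\le2t^2,\qquad\|\Delta_\theta-\Delta_{\theta'}\|_n\ge\mu t/2$$
fails with probability at most $e^{-cM/s^2}$. Since $s\to0$, all of them hold w.h.p. Similarly, $\|\phi_0\|_n^2\le2t^2$ except with probability $e^{-cM}$.

Condition on such a design. Sudakov's inequality gives
$$\mathbb E_\epsilon\max_\theta\sum_i\epsilon_i(\phi_0+\Delta_\theta)(X_i)\ge c'\sigma\mu\tau M,$$
where $c'$ is absolute. Each sum has variance at most $8\sigma^2\tau^2M$. By Gaussian concentration, the maximum exceeds half this lower bound except with probability $e^{-cM}$. On that event,
$$\max_\theta G(\phi_0+\Delta_\theta)\ge(c'\sigma\mu\tau-8\tau^2)M.$$
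Take $\tau\le c'\sigma\mu/16$. ∎

Both of our packings use the Gilbert–Varshamov argument. For $J\ge16$, there is a subset of $[J]^N$ of size at least $J^{N/4}$ whose words differ pairwise in at least $N/2$ positions. Indeed, a Hamming ball of radius $N/2$ contains at most $2^NJ^{N/2}$ words.

**Lemma B.3.** *For $m\ge16$, there are between $m^{m^2/4}$ and $m^{m^2}$ functions of $x_1$, with values in $[0,1]$, whose pairwise squared Lebesgue $L_2$ distances exceed $1/50$. Each lies in $\mathcal H(6m,7,1)$, has zero output bias, and has at most $300m^2$ nonzero parameters.*

*Proof.* Define
$$T_0(y)=2y_+-4(y-\tfrac12)_++2(y-1)_+,\qquad T(y)=\sum_{k=0}^{m-1}T_0(y-k).$$
For $i\in[m]$, let $I_i=[\frac{i-1}m,\frac{i-1}m+\frac1{2m}]$, with local coordinate $y=2m^2(x_1-\frac{i-1}m)\in[0,m]$.

Fix $\theta\in[m]^{m\times m}$. For $j\in[m]$ and $b\in\{0,\frac12,1\}$, define $\alpha_{jb}=\theta_{ij}(y-j+1-b)$ on $I_i$. Interpolate linearly between these intervals, and continue by a constant after the last one. Set
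$$q=\sum_j\{2(\alpha_{j,0})_+-4(\alpha_{j,1/2})_++2(\alpha_{j,1})_+\},\qquad\psi_\theta=T(q).$$

*Realization.* The first layer computes $(x_1-k/(2m))_+$ for $0\le k<2m$. The second computes the $3m$ functions $(\alpha_{jb})_+$. Its parameters are at most $8m^3$, because $|\alpha_{jb}|\le m^2$. The third computes $(q-k/2)_+$ for $0\le k\le2m$, and the fourth computes $\psi_\theta$. These last two layers have weights at most $4$ and biases at most $m$.

After rescaling, four layers with parameters in $[-1,1]$ compute $\psi_\theta/(128m^3)\ge0$. Make $6m$ copies of this value in the fourth layer. Follow them with two all-ones layers of width $6m$ and output weights $128/216$. The result is $\psi_\theta$. The number of nonzero parameters is at most $7\cdot6m(6m+1)\le300m^2$.

*Separation.* The part of $I_i$ with $y\in[j-1,j]$ has length $1/(2m^2)$. On it, $\psi_\theta=T(\theta_{ij}U)$, where $U=T_0(y-j+1)$ is uniformly distributed on $[0,1]$. On $[0,m]$,
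$$T(y)=\frac12-\frac4{\pi^2}\sum_{l\text{ odd}}\frac{\cos2\pi ly}{l^2}.$$
For $k<k'$, frequency $k$ occurs in $T(kU)$ but not in $T(k'U)$. Thus $\mathbb E\{T(kU)-T(k'U)\}^2\ge8/\pi^4$. Restrict $\theta$ to a code with $N=m^2$ and $J=m$. The squared distances are then at least $2/\pi^4>1/50$. ∎

**Lemma B.4.** *Let $(W,B)$ be admissible and $\eta\in(0,1]$. There are a constant $\mu>0$ and functions $\{\psi_\theta\}_{\theta\in\Theta}$ with*
$$\log|\Theta|\asymp D\log n,\qquad\|\psi_\theta\|\le1,\qquad\|\psi_\theta-\psi_{\theta'}\|\ge\mu\quad(\theta\ne\theta').$$
*For $0\le t\le\sqrt\delta$, the function $t\psi_\theta$ lies in $\mathcal H(\lfloor\eta W\rfloor,L,B)$, has zero output bias, and has supremum norm $o(1)$, uniformly in $\theta$.*

*Proof.* In the deep regime, use Lemma B.3 with $m=\lfloor\eta W/6\rfloor$. In the shallow regime we follow the ridge construction of [13].

*Atoms.* Put the origin at the center of the cube. Fix a nonzero continuous piecewise linear function $\chi$, supported in $[0,1]$ and orthogonal to all polynomials of degree less than $d$. A dimension count gives such a function with $d+3$ knots. Let $K=\lceil(Wn^a)^{1/d}\rceil$, and let $Q\ge1$ be a constant to be chosen. Define
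$$\chi_{\omega,i}(x)=\sqrt K\,\chi(K\omega^\top x-i),$$
where $i$ is an integer in $[0,K/10)$ and $\omega=(1,\omega')$ with $\omega'\in(Q/K)\mathbb Z^{d-1}\cap[0,1]^{d-1}$. There are at least $cWn^a$ atoms.

*Near orthogonality.* Let $w\ge0$ be smooth, compactly supported, and equal to $1$ on $[-1/4,1/4]^d$. In $L_2(w)$ the atoms have norms of order $1$. Atoms with the same direction are orthogonal.

Consider two directions with $\gamma=|\omega-\tilde\omega|_\infty>0$, attained in coordinate $2$, say. Change variables from $(x_1,x_2)$ to the two arguments of $\chi$. The Jacobian is $K^2\gamma$, and the inverse map has derivatives $O(1/(K\gamma))$. Expand $w$ to order $d$ in one argument. The vanishing moments bound the inner product by $C(K\gamma)^{-d-1}$.

For a given atom and a given $\tilde\omega$, at most $CK\gamma$ of these inner products are nonzero. At most $Cj^{d-2}$ directions have $K\gamma=Qj$. Each absolute off-diagonal row sum of the Gram matrix is therefore at most
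$$C\sum_{j\ge1}j^{d-2}(Qj)^{-d}\le CQ^{-d},$$
with $C$ independent of $Q$. For large $Q$, all eigenvalues are of order $1$. Apply this with one weight below the indicator of the cube and one above it. We obtain
$$\Bigl\|\sum c_{\omega,i}\chi_{\omega,i}\Bigr\|^2\asymp\sum c_{\omega,i}^2.$$

*Packing.* Let $m=\lfloor\eta W/(d+3)\rfloor$, and form $m$ disjoint groups of $J=\lceil n^{a/2}\rceil$ atoms. A codeword $\theta\in[J]^m$ selects one atom from each group. Let $\psi_\theta$ be $c/\sqrt m$ times their sum. For a small constant $c$, the cardinality, norm and separation claims follow.

*Realization.* The function $t\psi_\theta$ has at most $\eta W$ neurons. Normalize their inner parameters to $[-1,1]$. Admissibility gives $W^2K^3\le8n^{1-2a}$, so each outer coefficient is at most
$$Ctm^{-1/2}K^{3/2}\le C\sqrt{K^3\log n/n}=o(1/W).$$
This is eventually below $a/W\le B^2$, so the function is realizable. Summing over the neurons also gives $\|t\psi_\theta\|_\infty=o(1)$. ∎

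The last two lemmas are used for scratch training.

**Lemma B.5.** *Fix $z_0$. Let $\mathcal M$ be the cone of functions of $z$ that are nonincreasing for $z\le z_0$ and nondecreasing for $z>z_0$. Put $Z_0=\sup\{\langle\epsilon,F\rangle_n:F\in\mathcal M,\ \|F\|_n\le1\}$. Then $\mathbb EZ_0^2\le2\sigma^2\log(en)/n$. Moreover, w.h.p.,*
$$\|F\|^2\le2\|F\|_n^2+C\|F\|_\infty^2\frac{\log n}n\qquad\text{for all }F\in\mathcal M.$$

*Proof.* The projection of a standard Gaussian vector onto the monotone cone in $\mathbb R^k$ has expected squared norm $\sum_{j\le k}1/j$; see [9] or [10]. Apply this on each side of $z_0$, conditionally on the design, to get the first claim.

Next, apply Chernoff's bound to the $O(n^2)$ intervals whose endpoints are quantiles of $z$ at levels $k/n$. Every interval contains one of these, up to probability $2/n$. Hence w.h.p. every interval $I$ satisfies $\mathbb P(I)\le2\mathbb P_n(I)+C\log n/n$. Each set $\{F^2>y\}$ is a disjoint union of at most four intervals. Integrate over $0\le y\le\|F\|_\infty^2$. ∎

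**Lemma B.6.** *Let $d=1$, $W\ge2$, $B\ge1$ and $h\in\mathcal H(W,L,B)$. Then $|h'|\le\Lambda$ almost everywhere. If $h'>(1-W^{-2})\Lambda$ on a set of positive measure, then $h$ is nondecreasing.*

*Proof.* The first claim follows from the chain rule. For the second, the depth must be exactly $L$, since otherwise $|h'|\le\Lambda/2$. Pad each hidden layer to width $W$ with zero neurons. Choose a point where the slope condition holds and near which every neuron is affine.

Let $y_{lj}$ be the derivative at this point of neuron $j$ in layer $l$, divided by $B^lW^{l-1}$. Treat the output as the single neuron of layer $L$. We have $|y_{1j}|\le1$, and $y_{l+1,k}$ is either zero or equal to
$$\frac1W\sum_j\frac{(A_{l+1})_{kj}}B\,y_{lj}, \tag{B.1}$$
where $A_{l+1}$ is the weight matrix. Thus all $|y_{lj}|\le1$. The average of $|y_{lj}|$ over $j$ is at least every $|y_{l+1,k}|$. Working backward from the output, each such average exceeds $1-W^{-2}$. It follows that every $|y_{lj}|$ exceeds $1-1/W$.

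An average of $W$ numbers in $[-1,1]$ can exceed $1-1/W$ in absolute value only if all of them are nonzero and have the same sign. By (B.1),
$$\operatorname{sign}(A_{l+1})_{kj}=\operatorname{sign}(y_{l+1,k})\operatorname{sign}(y_{lj}).$$
Induction over the layers now shows that each neuron, multiplied by the sign of its $y_{lj}$, is nondecreasing in $x$. The sign at the output is positive, so $h$ is nondecreasing. ∎
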